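\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\ep}{EP}
\DeclareMathOperator*{\amin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The Optimal Linear Rate of Regularization Methods for Equilibrium Problems on Hadamard Manifolds of Pinched Negative Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider methods that access a monotone, $\beta$-strongly pseudomonotone bifunction only by solving $N$ regularized equilibrium problems with parameters $\lambda_1,\dots,\lambda_N$. The regularizers may be of Busemann type, of distance type, or arbitrary $1$-strongly convex functions, chosen adaptively and at random. On every Hadamard manifold of dimension at least two with pinched negative curvature, the best worst-case ratio of final to initial error is exactly $\prod_i(1+\beta\lambda_i)^{-1}$. The proximal point method attains this ratio, although it is not optimal in flat spaces. The lower bound is approached on balls of large radius $R$, where the optimal error is determined up to an additive term $O(N\log R)$. For convex minimization in the same model, the optimal constant in the function value bound is exactly $1/(4\sum_i\lambda_i)$.
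\end{abstract}

\section{Introduction}

Equilibrium problems give a common format to minimization, variational inequalities and Nash games \cite{BO}. Let $C$ be a nonempty, closed and geodesically convex subset of an Hadamard manifold $\M$, and let $F\colon C\times C\to\R$ vanish on the diagonal. The problem is to
\begin{equation}\label{EP}
\text{find } x^*\in C \text{ such that } F(x^*,y)\ge0 \text{ for all } y\in C.
\end{equation}
Its solution set is denoted by $\ep(F,C)$.

Colao et al.\ \cite{Colao} studied \eqref{EP} on Hadamard manifolds. In 2022, Bento et al.\ proposed two convex regularization terms, one built from squared distances \cite{BentoD} and one from Busemann functions \cite{BentoB}. Sharma, Gautam and Reich \cite{SGR} based an extragradient method on each term and showed that the two methods have the same exact iterates. For monotone, $\beta$-strongly pseudomonotone bifunctions and parameters $\lambda_i\ge\lambda$, they obtained the linear rate $\sqrt{1-\min\{1/2,\beta\lambda\}}$. One of their examples converges with the smaller factor $(1+\beta\lambda)^{-1}$, which is the classical factor of Rockafellar \cite{Rock}. We ask how far their rate can be improved by a better analysis, a better regularization term, or a better use of earlier iterates.

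In Hilbert spaces, a better use of the iterates does help. G\"uler \cite{Guler} accelerated the proximal point method for convex minimization from order $1/N$ to order $1/N^2$, and Kim \cite{Kim} accelerated it for monotone operators. For strongly monotone operators, the factor $(1+2\beta\lambda)^{-1}$ is attainable, and Park and Ryu \cite{PR} determined the exact complexity.

Negative curvature is known to obstruct the acceleration of gradient methods. Hamilton and Moitra \cite{HM} proved this for noisy gradients in the hyperbolic plane. Criscitiello and Boumal \cite{CB22,CB23} proved lower bounds for exact first-order oracles. In 2026, Criscitiello \cite{C26} and Wu et al.\ \cite{Wu} obtained lower bounds of the optimal order for Lipschitz convex functions on hyperbolic space. These results concern first-order oracles and are sharp at best up to constant factors. On the other side, accelerated proximal methods do exist on Hadamard manifolds, with guarantees that deteriorate as the domain grows \cite{MP}. We are not aware of an earlier exact minimax constant for proximal oracles on a curved manifold.

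Our results are as follows.
\begin{itemize}
\item[(i)] On any Hadamard manifold, both methods of \cite{SGR} reduce to the proximal point method and contract by the factor $(1+\beta\lambda_i)^{-1}$ (Theorem~\ref{upper}). This part is elementary.
\item[(ii)] Let $C$ be a ball of large radius $R$ in an Hadamard manifold of dimension at least two with curvature in $[-\kappa^2,-1]$. We construct $\beta$-strongly monotone bifunctions on which every method that uses only $N$ regularized subproblems has, with high probability, error at least
\[
R\prod_{i=1}^N(1+\beta\lambda_i)^{-1}-c\min\Big\{N,\,1+\frac1{\beta\min_i\lambda_i}\Big\}\log R ,
\]
where $c$ depends only on $\kappa$ (Theorem~\ref{main}). This matches (i) up to the additive term.
\item[(iii)] For convex minimization on the same balls, with $\sum_i\lambda_i\le T$, we prove the lower bound $\frac{R^2}{4T}(1-cN\log R/R)$ for the function value gap (Theorem~\ref{convex}). The proximal point method with $\sum_i\lambda_i=T$ attains $R^2/(4T)$.
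\item[(iv)] Letting $R\to\infty$ gives the exact minimax constants. They are the same on every Hadamard manifold that contains a totally geodesic hyperbolic plane, such as the positive definite matrices (Corollary~\ref{exact}).
\end{itemize}

The idea of hiding a solution among exponentially many distant points comes from \cite{HM,CB22}, and that of making candidates exactly indistinguishable by small perturbations comes from \cite{CB22}. Problems that reveal their data one piece at a time go back to \cite{NY}, and we glue functions by maxima in the manner of Richberg \cite{Rich}. The new ingredients are a narrow valley that carries a strongly monotone bifunction with almost no loss in the modulus, and a bound on the progress along this valley that holds for all regularizers at once.

\section{Preliminaries}

We refer to \cite{BH,Sakai} for the geometry used below. Convexity always means geodesic convexity. We write $\nabla$ for the gradient, $I$ for the metric tensor, $v^{\otimes2}$ for the quadratic form $\langle v,\cdot\rangle^2$, and $\preceq$ for the order on quadratic forms. On every Hadamard manifold,
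\begin{equation}\label{cat0}
d(x,z)\ge\|\exp_y^{-1}x-\exp_y^{-1}z\| \quad\text{for all } x,y,z\in\M.
\end{equation}
The Gromov product is $(x|z)_y=\frac12\big(d(x,y)+d(z,y)-d(x,z)\big)$.

\begin{lemma}[\cite{BH,Sakai}]\label{geom}
Let $\M$ be an Hadamard manifold with sectional curvature in $[-\kappa^2,-1]$.
\begin{itemize}
\item[(i)] If $r=d(\cdot,x)$, then, away from $x$,
\[
\coth(r)\,\big(I-(\nabla r)^{\otimes2}\big)\preceq\Hess r\preceq\kappa\coth(\kappa r)\,\big(I-(\nabla r)^{\otimes2}\big).
\]
\item[(ii)] There is an absolute constant $\delta\ge1$ such that $(x|z)_q\ge\min\{(x|y)_q,(y|z)_q\}-\delta$ for all $x,y,z,q\in\M$.
\item[(iii)] If $e_x,e_z\in T_y\M$ are the unit vectors pointing to $x\ne y$ and $z\ne y$, then $\|e_x-e_z\|\le2e^{-(x|z)_y}$.
\end{itemize}
\end{lemma}

Part (i) is the Hessian comparison theorem, and part (ii) is Gromov hyperbolicity. For (iii), put $A=d(x,y)$, $B=d(z,y)$ and $g=(x|z)_y$. Angle comparison and the hyperbolic half-angle formula give
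\[
\tfrac14\|e_x-e_z\|^2\le\frac{\sinh(A-g)\sinh(B-g)}{\sinh A\,\sinh B}\le e^{-2g}.
\]

\begin{definition}
Let $\beta>0$. A bifunction $F$ is monotone if $F(x,y)+F(y,x)\le0$, and $\beta$-strongly monotone if $F(x,y)+F(y,x)\le-\beta d^2(x,y)$, for all $x,y\in C$. It is $\beta$-strongly pseudomonotone if $F(x,y)\ge0$ implies $F(y,x)\le-\beta d^2(x,y)$.
\end{definition}

Strong monotonicity implies the other two properties, with the same $\beta$.

\begin{assumption}[\cite{SGR}]
We use the following conditions.
\begin{itemize}
\item[$(A1)$] $F$ is monotone and vanishes on the diagonal.
\item[$(A2)$] Each $F(x,\cdot)$ is convex and subdifferentiable on $C$.
\item[$(A3)$] Each $F(\cdot,y)$ is upper semicontinuous.
\item[$(A4)$] For each sequence $\{z_k\}\subset C$ tending to infinity, there is $x\in C$ with $F(z_k,x)\le0$ for all large $k$.
\end{itemize}
\end{assumption}

For a convex function $f\colon C\to\R$ and $y,z\in C$, put
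\[
f'(y;z)=\lim_{t\downarrow0}\frac{f(\exp_y(t\exp_y^{-1}z))-f(y)}{t}\in[-\infty,\,f(z)-f(y)].
\]
If a bifunction $H$ vanishes on the diagonal and is convex in its second variable, we write $H'(y;z)$ for this derivative of $H(y,\cdot)$ at $y$. A point $y$ belongs to $\ep(H,C)$ exactly when it minimizes $H(y,\cdot)$. Hence
\begin{equation}\label{foc}
y\in\ep(H,C)\iff H'(y;z)\ge0\text{ for all } z\in C.
\end{equation}

\section{Regularization methods and their upper bounds}

\begin{definition}\label{reg}
A \emph{regularizer} is a bifunction $G\colon C\times C\to\R$ that vanishes on the diagonal, is convex in its second variable, and has a \emph{center}, that is, a point $p\in C$ such that
\begin{equation}\label{center}
G'(y;p)\le-d^2(y,p)\quad\text{for all } y\in C.
\end{equation}
\end{definition}

Condition \eqref{center} fixes the scale of $G$, without which the parameter $\lambda$ in $\lambda F+G$ would have no meaning.

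\begin{example}\label{exreg}
Let $h\colon C\to\R$ be lower semicontinuous and $1$-strongly convex, with minimizer $p$. Then $G(y,z)=h(z)-h(y)$ is a regularizer. Indeed, \eqref{center} is the sum of
\[
h(p)\ge h(y)+h'(y;p)+\tfrac12d^2(y,p)\quad\text{and}\quad h(y)\ge h(p)+\tfrac12d^2(y,p).
\]
For $x\in\M$, the distance and Busemann terms are
\[
G^D_x(y,z)=\tfrac12\big(d^2(z,x)-d^2(y,x)\big),\qquad G^B_x(y,z)=d(y,x)\,b_{\gamma_{y,x}}(z).
\]
Here $b_{\gamma_{y,x}}$ is the Busemann function of the ray from $y$ through $x$, and $G^B_x(x,\cdot)=0$. Both terms are convex in $z$, and both have the derivative $G'(y;z)=-\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle$. Thus both are regularizers, centered at the projection of $x$ onto $C$.
\end{example}

\begin{definition}\label{method}
A \emph{regularization method with $N$ queries}, where $N\ge1$, knows $\M$, $C$ and the class to which $F$ belongs. In round $i=1,\dots,N$, it chooses $\lambda_i>0$ and a regularizer $G_i$ as arbitrary functions of the earlier answers. It then receives the set $\ep(\lambda_iF+G_i,C)$ as its answer. Finally, it outputs a point $\hat x\in C$. It has no other access to $F$. A randomized method is such a method drawn at random, independently of $F$.
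\end{definition}

Under $(A1)$--$(A4)$, problem \eqref{EP} is solvable, and $\ep(\lambda F+G_x^D,C)$ and $\ep(\lambda F+G_x^B,C)$ are singletons for all $x\in C$ and $\lambda>0$; see \cite[Section 2]{SGR} and \cite{BentoD,BentoB}. The two methods of \cite{SGR} can therefore be written as follows.

\begin{Algorithm}[\cite{SGR}]\label{alg}
\textbf{Initialization:} Take $x_0\in C$, positive parameters $\lambda_i$, and $G=G^D$ or $G=G^B$.\\
\textbf{Iterative steps:} For $i\ge1$, compute
\[
y_i\in\ep(\lambda_iF+G_{x_{i-1}},C),\qquad
x_i=\amin_{z\in C}\big\{\lambda_iF(y_i,z)+\tfrac12d^2(z,x_{i-1})\big\}.
\]
\end{Algorithm}

In linear spaces, the two estimates below are due to Rockafellar \cite{Rock} and to Taylor, Hendrickx and Glineur \cite{THG}, respectively.

\begin{theorem}\label{upper}
Let $\M$ be an Hadamard manifold, let $F$ satisfy $(A1)$--$(A4)$, and let $x^*\in\ep(F,C)$. Then $x_i=y_i$ in Algorithm~\ref{alg}, so each iteration amounts to one query. Moreover:
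\begin{itemize}
\item[(i)] If $F$ is $\beta$-strongly pseudomonotone, then $d(x_N,x^*)\le d(x_0,x^*)\prod_{i=1}^N(1+\beta\lambda_i)^{-1}$.
\item[(ii)] If $F(x,y)=f(y)-f(x)$, then $f(x_N)-f(x^*)\le d^2(x_0,x^*)/(4\sum_{i=1}^N\lambda_i)$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{foc} and Example~\ref{exreg},
\begin{equation}\label{vi}
\langle\exp_{y_i}^{-1}x_{i-1},\exp_{y_i}^{-1}z\rangle\le\lambda_iF'(y_i;z)\le\lambda_iF(y_i,z)\quad\text{for all } z\in C.
\end{equation}
The first inequality says that $y_i$ minimizes the strongly convex function that defines $x_i$. Hence $x_i=y_i$.

Put $d_i=d(x_i,x^*)$ and $\varepsilon_i=-F(x_i,x^*)$. By \eqref{cat0}, the Cauchy--Schwarz inequality and \eqref{vi},
\begin{equation}\label{dec}
d_{i-1}d_i\ge\langle\exp_{x_i}^{-1}x^*-\exp_{x_i}^{-1}x_{i-1},\exp_{x_i}^{-1}x^*\rangle\ge d_i^2+\lambda_i\varepsilon_i .
\end{equation}
In case (i) we have $\varepsilon_i\ge\beta d_i^2$, and the assertion follows.

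In case (ii), the choices $z=x_{i-1}$ and $z=x^*$ in \eqref{vi} give $\lambda_i(\varepsilon_{i-1}-\varepsilon_i)\ge d^2(x_i,x_{i-1})$ and $d(x_i,x_{i-1})d_i\ge\lambda_i\varepsilon_i$. We may assume that $\varepsilon_N>0$. Then $\varepsilon_i,d_i>0$ for $i\le N$, and
\begin{equation}\label{dec2}
\varepsilon_{i-1}\ge\varepsilon_i+\lambda_i(\varepsilon_i/d_i)^2 .
\end{equation}
Let $S_i=\sum_{j=i+1}^N\lambda_j$. We show by downward induction that, for each $i$, some $u>0$ satisfies
\[
\varepsilon_N+u^2S_i\le\min\{\varepsilon_i,\,ud_i\}.
\]
For $i=N$, take $u=\varepsilon_N/d_N$. Given such a $u$ for $i\ge1$, decrease it until $\varepsilon_N+u^2S_i=ud_i$. The inequality persists, and now $u\le\varepsilon_i/d_i$. By \eqref{dec} and \eqref{dec2}, this $u$ works for $i-1$. At $i=0$ we obtain $\varepsilon_N\le ud_0-u^2S_0\le d_0^2/(4S_0)$.
\end{proof}

\begin{remark}\label{flat}
The factor in (i) is not optimal in flat spaces or on small balls, because of the classical over-relaxation step. Put $\mu=\beta\lambda_i$, $v=\exp_{y_i}^{-1}x_{i-1}$ and $w=\exp_{y_i}^{-1}x^*$. By \eqref{vi} and \eqref{cat0},
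\[
\|v+(1+2\mu)w\|^2=\|v-w\|^2+4(1+\mu)\big(\langle v,w\rangle+\mu\|w\|^2\big)\le d^2(x_{i-1},x^*).
\]
Replace $x_i$ by the projection of $\exp_{y_i}(-v/(1+2\mu))$ onto $C$. In a flat space this gives the factor $(1+2\mu)^{-1}$. On a ball of radius $R$ with curvature at least $-\kappa^2$, Rauch's theorem gives the same factor multiplied by $\sinh(2\kappa R)/(2\kappa R)$. A lower bound matching (i) therefore cannot hold for all radii.
\end{remark}

\section{Construction of the hard problems}\label{constr}

In this section, $\dim\M\ge2$, the curvature lies in $[-\kappa^2,-1]$, and $C$ is the closed ball of radius $R$ about a point $o$. The letter $c$ denotes positive constants that depend only on $\kappa$ and may change from line to line. We assume that $R$ is sufficiently large in terms of $\kappa$.

Put $\rho=2R+2$. Choose points $q$ and $a_\emptyset$ at distance $\rho$ from each other, with midpoint $o$. Let $\Sigma$ be the sphere of radius $\rho$ about $q$. Gromov products without a subscript are based at $q$. We also fix $\alpha\in\{0,1\}$. The value $1$ will give the strongly monotone problems, and the value $0$ the convex ones.

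\subsection{A single valley}

For $a\in\Sigma$, define
\[
r=d(\cdot,q),\quad s_a=d(\cdot,a),\quad E_a=r+s_a-\rho,\quad \tau_a=(\,\cdot\,|a)=\tfrac12(r+\rho-s_a),\quad P_a=I-(\nabla\tau_a)^{\otimes2}.
\]
The function $E_a$ is convex, nonnegative, and zero on the segment $[q,a]$. The function $\tau_a$ is $1$-Lipschitz and measures progress along this segment. On $C$ we have $1\le r\le\rho-1$ and $1\le s_a\le2\rho$, so these functions are smooth there and have Hessians bounded by $c$. We omit the index $a$ when it is fixed.

Direct computation gives
\begin{gather}
s=\rho-\tau+\tfrac12E,\qquad \langle\nabla E,\nabla r\rangle=\tfrac12\|\nabla E\|^2,\qquad \|\nabla\tau\|^2=1-\tfrac14\|\nabla E\|^2,\label{id1}\\
2P=\big(I-(\nabla r)^{\otimes2}\big)+\big(I-(\nabla s)^{\otimes2}\big)+\tfrac12(\nabla E)^{\otimes2}.\label{id2}
\end{gather}
Convexity yields $0=E(q)\ge E-r\langle\nabla E,\nabla r\rangle$. Together with Lemma~\ref{geom}(i), these facts show that, on $C$,
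\begin{equation}\label{Efacts}
E\le\tfrac\rho2\|\nabla E\|^2,\qquad \|\nabla E\|^2I\preceq4P,\qquad \Hess E\preceq cP,\qquad \Hess\big(E+\tfrac14E^2\big)\succeq2P .
\end{equation}
The valley leading to $a$ is the function
\[
\Phi_a=\Big(\frac\alpha2+\frac1R\Big)s_a^2+(1-\alpha)Rs_a+R^{23}\big(E_a+\tfrac14E_a^2\big).
\]
It satisfies
\begin{equation}\label{HPhi}
\Hess\Phi_a\succeq(\alpha+2/R)I+R^{23}P_a\quad\text{on } C.
\end{equation}
The exponent $23$ is not optimized. Any fixed power of $R$ costs only a logarithmic term in the final bound.

The Hessian of $\frac12d^2(x,\cdot)$ can be of order $R$ in the direction of the valley. Thus subtracting $\frac12d^2(x,\cdot)$ from $\Phi_a$ can destroy convexity. The next lemma avoids this by splitting $d^2(x,y)$ unevenly between the pairs $(x,y)$ and $(y,x)$.

\begin{lemma}\label{split}
For $a\in\Sigma$ and $x,y\in C$, put
\[
Q_a(x,y)=w(x,y)\,d^2(x,y),\qquad w(x,y)=\tfrac12\big(1+e^{-R^4E_a(x)}-e^{-R^4E_a(y)}\big).
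\]
Then $0\le Q_a\le d^2$ and $Q_a(x,y)+Q_a(y,x)=d^2(x,y)$. For every $x\in C$,
\[
\Hess Q_a(x,\cdot)\preceq(1+1/R)I+R^{23}P_a\quad\text{on } C.
\]
\end{lemma}

\begin{proof}
The first two claims follow from $0\le w\le1$ and $w(x,y)+w(y,x)=1$.

Fix $x,y\in C$ and a unit vector $\xi\in T_y\M$. Put $v=\exp_y^{-1}x$, and let $H$ be the Hessian of $\frac12d^2(x,\cdot)$ evaluated at $(\xi,\xi)$. Since $t\coth t\le1+t$, Lemma~\ref{geom}(i) gives
\begin{equation}\label{Hb}
0\le H\le1+\kappa\|v-\langle v,\xi\rangle\xi\|\le cR .
\end{equation}
In the variable $y$ we have $\|\nabla w\|\le\frac12R^4\|\nabla E\|$ and $\Hess w\preceq\frac12R^4\Hess E\preceq cR^4P$. By the product rule,
\begin{equation}\label{prod}
\Hess Q(x,\cdot)(\xi,\xi)\le2wH+cR^5\|\nabla E(y)\|+cR^6P(\xi,\xi).
\end{equation}
The right side is at most $cR^6$. This proves the claim when $P(\xi,\xi)\ge R^{-16}$.

Suppose now that $P(\xi,\xi)<R^{-16}$. By \eqref{id2} and \eqref{Efacts},
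\begin{equation}\label{small}
\|\nabla E(y)\|\le2R^{-8},\qquad E(y)\le cR^{-15},\qquad 1-\langle\xi,\nabla r\rangle^2\le2R^{-16}.
\end{equation}
Let $v^\perp$ be the component of $v$ orthogonal to $\nabla r(y)$, and put $A=r(y)+\langle\nabla r,v\rangle$. Inequality \eqref{cat0} gives $r(x)^2\ge A^2+\|v^\perp\|^2$. In particular $|A|\le r(x)\le\rho$, so $r(x)\ge A+\|v^\perp\|^2/(2\rho)$. Adding the convexity inequality $s(x)\ge s(y)+\langle\nabla s,v\rangle$, we obtain
\[
\|v^\perp\|^2\le2\rho\big(E(x)-E(y)-\langle\nabla E,v\rangle\big)\le cR\,E(x)+cR^{-6}.
\]
By \eqref{small}, the component of $v$ orthogonal to $\xi$ has norm at most $\|v^\perp\|+cR^{-7}$. Hence \eqref{Hb} gives $H\le1+c\sqrt{R\,E(x)}+cR^{-3}$.

We also have $2w\le e^{-R^4E(x)}+R^4E(y)$ and $\sqrt t\,e^{-R^4t}\le R^{-2}$ for $t\ge0$. It follows that $2wH\le1+cR^{-3/2}$. The other two terms in \eqref{prod} are at most $cR^{-3}$, so the total is at most $1+1/R$.
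\end{proof}

Two valleys are exponentially close to each other before they separate.

\begin{lemma}\label{close}
For $a,a'\in\Sigma$ and $y\in C$,
\[
\|\nabla s_a(y)-\nabla s_{a'}(y)\|\le2e^{\tau_a(y)-(a|a')},\qquad
|s_a(y)-s_{a'}(y)|\le2\rho\,e^{\tau_a(y)-(a|a')}.
\]
\end{lemma}

\begin{proof}
The function $\tau_a$ is nondecreasing along the segment from $q$ to $y$, and $\tau_{a'}\le r$. For every $z$ on this segment,
\[
(a|a')_z=(a|a')+r(z)-\tau_a(z)-\tau_{a'}(z)\ge(a|a')-\tau_a(y).
\]
By Lemma~\ref{geom}(iii), the gradient bound holds at every such $z$. Integrating it along the segment and using $s_a(q)=s_{a'}(q)$ gives the second bound.
\end{proof}

\subsection{A tree of valleys}

Put $\ell=4\delta$, $n=\lfloor R/\ell\rfloor$ and $D=30\log R$, and let $t_k=R+k\ell$ for $k\in\Z$. Starting from $a_\emptyset$, we attach a point of $\Sigma$ to each binary word of length at most $n$. If $\nu$ has length $k-1<n$, set $a_{\nu0}=a_\nu$ and choose $a_{\nu1}\in\Sigma$ with
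\[
(a_{\nu0}|a_{\nu1})=t_k .
\]
This is possible because $\Sigma$ is connected and $(a_\nu|\,\cdot\,)$ takes the values $0$ and $\rho$ on it.

Let $\Omega=\{0,1\}^n$. For $\omega\in\Omega$, let $\omega[k]$ be the prefix of length $k$. It is understood to be empty for $k\le0$ and equal to $\omega$ for $k\ge n$. We abbreviate the index $a_\omega$ to $\omega$, as in $\tau_\omega$ and $\Phi_\omega$.

\begin{lemma}\label{tree}
\begin{itemize}
\item[(i)] For $\omega\in\Omega$ and $k\in\Z$, either $a_{\omega[k]}=a_\omega$ or $(a_{\omega[k]}|a_\omega)\ge t_k$.
\item[(ii)] For $p\in C$ and $1\le j\le n$, all words $\omega$ with $\tau_\omega(p)\ge t_{j+1}$ have the same prefix of length $j$.
\item[(iii)] For $\omega\in\Omega$, there is $z\in C$ with $E_\omega(z)=0$ and $s_\omega(z)=3+4\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $(a_{\omega[k]}|a_{\omega[k+1]})\ge t_{k+1}$ for $0\le k<n$. Downward induction with Lemma~\ref{geom}(ii) gives
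\begin{equation}\label{chain}
(a_{\omega[k]}|a_\omega)\ge t_{k+1}-\delta\quad\text{for } 0\le k<n,
\end{equation}
because $\min\{t_{k+1},t_{k+2}-\delta\}=t_{k+1}$. This implies (i) for every $k$.

(ii) Suppose that two such words $\omega,\omega'$ first differ at a position $k\le j$. Then $(a_\omega|a_{\omega'})\ge t_{j+1}-\delta\ge t_k+3\delta$, whereas $(a_{\omega[k]}|a_{\omega'[k]})=t_k$. If $k=n$, this is a contradiction. If $k<n$, then \eqref{chain} and two applications of Lemma~\ref{geom}(ii) give $t_k\ge t_k+3\delta-2\delta$, again a contradiction.

(iii) Take $z\in[q,a_\omega]$ at distance $3+4\delta$ from $a_\omega$. The products $(o|a_\emptyset)$, $(a_\emptyset|a_\omega)$ and $(a_\omega|z)$ are all at least $R$. Hence $(o|z)\ge R-2\delta$, and $d(o,z)=r(o)+r(z)-2(o|z)\le R$.
\end{proof}

The exact value of $\nabla\Phi_\omega$ at a single point could reveal all of $\omega$. We therefore modify $\Phi_\omega$ so that, near each point, it depends only on a suitable prefix.

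\begin{lemma}\label{glue}
There are continuous convex functions $f_\omega\colon C\to\R$, $\omega\in\Omega$, with the following properties.
\begin{itemize}
\item[(i)] $|f_\omega-\Phi_\omega|\le1$.
\item[(ii)] Near each $y\in C$, the function $f_\omega$ is the maximum of finitely many smooth functions $h$. Each satisfies $h(y)=f_\omega(y)$ and, near $y$,
\[
\|\nabla h-\nabla\Phi_\omega\|\le1,\qquad \Hess h\succeq(\alpha+1/R)I+R^{23}P_\omega .
\]
\item[(iii)] If $\omega'[j]=\omega[j]$ and $t_j\ge\tau_\omega(y)+D+4\ell$, then $f_{\omega'}=f_\omega$ near $y$.
\end{itemize}
Here neighborhoods are taken relative to $C$.
\end{lemma}

\begin{proof}
Fix $\omega$. For $k\in\Z$, put $a_k=a_{\omega[k]}$ and
\[
\zeta_k=\tau_{a_k}+D-t_k,\qquad \bar\zeta_k=\tau_\omega+D-t_k,\qquad h_k=\Phi_{a_k}-R^{-2}\zeta_k^2 .
\]
Both $\zeta_k$ and $h_k$ depend on $\omega$ only through $\omega[k]$. Call $k$ \emph{admissible} at $y$ if $|\zeta_k(y)|<2\ell$. Only finitely many indices are admissible somewhere on $C$. Define
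\[
f_\omega(y)=\max\{h_k(y)\colon k\text{ is admissible at } y\}.
\]

Consider a point where $\min\{\zeta_k,\bar\zeta_k\}\le3\ell$. We use Lemma~\ref{tree}(i) and Lemma~\ref{close}, with $a_k$ and $a_\omega$ in the appropriate order. They show that $s_{a_k}-s_\omega$ and its gradient have size at most $cRe^{-D}=cR^{-29}$ at this point. Consequently,
\begin{equation}\label{approx}
|\zeta_k-\bar\zeta_k|+|\Phi_{a_k}-\Phi_\omega|+\|\nabla\Phi_{a_k}-\nabla\Phi_\omega\|+R^{23}\|P_{a_k}-P_\omega\|\le cR^{-5}.
\end{equation}

At each $y$, some $k$ satisfies $|\bar\zeta_k(y)|\le\ell/2$. By \eqref{approx}, $|\zeta_k(y)|\le\ell$. Hence $f_\omega$ is well defined, and
\[
-\ell^2R^{-2}-cR^{-5}\le f_\omega-\Phi_\omega\le cR^{-5}.
\]
This proves (i). If $|\zeta_k(y)|=2\ell$, then
\[
h_k(y)\le\Phi_\omega(y)-4\ell^2R^{-2}+cR^{-5}<f_\omega(y).
\]
Thus an index plays no role in the maximum near a point where its admissibility changes. It follows that, near $y$, the function $f_\omega$ is the maximum of those $h_k$ that are admissible at $y$ and attain $f_\omega(y)$.

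Where $k$ is admissible, the gradient and Hessian of $R^{-2}\zeta_k^2$ have norm at most $cR^{-2}$. Now \eqref{HPhi} and \eqref{approx} give (ii). In particular, $f_\omega$ is continuous and locally convex, hence convex.

In (iii) we have $\bar\zeta_j(y)\le-4\ell$ for the word $\omega$. The function $\zeta_j$ is common to $\omega$ and $\omega'$. Two applications of \eqref{approx} therefore give $\bar\zeta_j(y)\le-3\ell$ for $\omega'$ as well. So, on a neighborhood of $y$, both words have $\bar\zeta_k\le-3\ell$ for all $k>j$. By \eqref{approx}, no such $k$ is admissible there. For $k\le j$, the two words have the same $\zeta_k$ and $h_k$.
\end{proof}

\begin{proposition}\label{bif}
Let $\alpha=1$ and $\beta>0$. The bifunction
\[
F_\omega(x,y)=\beta\big(f_\omega(y)-f_\omega(x)-Q_\omega(x,y)\big)
\]
is continuous and $\beta$-strongly monotone, satisfies $(A1)$--$(A4)$, and has $F_\omega'=\beta f_\omega'$. Its unique equilibrium point $x_\omega^*$ satisfies $d(x_\omega^*,a_\omega)\le c$.
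\end{proposition}

\begin{proof}
By Lemma~\ref{split}, $F_\omega(x,y)+F_\omega(y,x)=-\beta d^2(x,y)$. By Lemmas~\ref{split} and~\ref{glue}(ii), $F_\omega(x,\cdot)$ is locally a finite maximum of smooth convex functions. It is therefore convex, and the gradient of any function attaining the maximum is a subgradient. Continuity gives $(A3)$, and $(A4)$ is vacuous because $C$ is bounded.

Since $0\le Q_\omega\le d^2$, we have $F_\omega'=\beta f_\omega'$. By \eqref{foc}, the only equilibrium point is the minimizer of the strongly convex function $f_\omega$. With $z$ as in Lemma~\ref{tree}(iii), Lemma~\ref{glue}(i) gives
\[
\tfrac12s_\omega^2(x_\omega^*)\le\Phi_\omega(x_\omega^*)\le\Phi_\omega(z)+2\le c. \qedhere
\]
\end{proof}

\section{Lower bounds and optimal rates}

Until Corollary~\ref{exact}, we keep the setting of Section~\ref{constr}. We first bound the progress made by one query. The steep walls of the valley do not help a method, because the geodesic from an advanced point back to the center of the regularizer starts almost exactly in the direction of $q$.

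\begin{lemma}\label{progress}
Let $G$ be a regularizer with center $p$, and let $\mu>0$. If $y\in C$ satisfies $\mu f_\omega'(y;p)+G'(y;p)\ge0$, then
\[
\tau_\omega(y)-\tau_\omega(p)\le D+\mu\big(\alpha(\rho-\tau_\omega(y))+(1-\alpha)R+c\big).
\]
\end{lemma}

\begin{proof}
We omit the index $\omega$. Since $\tau\le\rho$, we may assume that $\tau(y)-\tau(p)>D$. Let $e_p$ be the unit vector at $y$ pointing to $p$. Since $d(y,p)\ge s(p)-s(y)$,
\[
(p|q)_y=\tfrac12\big(d(y,p)+r(y)-r(p)\big)\ge\tau(y)-\tau(p)>D .
\]
Lemma~\ref{geom}(iii) gives $\|e_p+\nabla r(y)\|\le2R^{-30}$.

By \eqref{center}, $\mu f'(y;p)\ge d^2(y,p)$. We now use Lemma~\ref{glue}(ii), the bound $\|\nabla\Phi\|\le cR^{24}$, and \eqref{id1}. With all functions evaluated at $y$, they give
\begin{align*}
\frac{d(y,p)}{\mu}&\le\langle\nabla\Phi,e_p\rangle+1\le-\langle\nabla\Phi,\nabla r\rangle+2\\
&\le(\alpha+2/R)s+(1-\alpha)R-\tfrac12R^{23}\|\nabla E\|^2+2\\
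&\le\alpha(\rho-\tau)+(1-\alpha)R+c+\tfrac12\big(E-R^{23}\|\nabla E\|^2\big).
\end{align*}
The last term is nonpositive by \eqref{Efacts}. Finally, $\tau(y)-\tau(p)\le d(y,p)$.
\end{proof}

Next we show that a method cannot gain much by guessing the letters of $\omega$.

\begin{lemma}\label{info}
Let $\theta>0$. For $\omega\in\Omega$, let $F_\omega$ be any bifunction that vanishes on the diagonal, is convex in its second variable, and satisfies $F_\omega'=\theta f_\omega'$. Fix a deterministic regularization method with $N$ queries. For all but a fraction $1/R$ of the words $\omega$, its run on $F_\omega$ admits nonnegative numbers $u_0,\dots,u_N$ such that
\[
u_0\ge R,\qquad u_i\ge\psi_i(u_{i-1})-c\log R\quad(1\le i\le N),\qquad d(\hat x,a_\omega)\ge u_N-c\log R .
\]
Here $\psi_i(u)=u/(1+\theta\lambda_i)$ if $\alpha=1$, and $\psi_i(u)=u-\theta\lambda_i(R+c)$ if $\alpha=0$.
\end{lemma}

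\begin{proof}
Put $m=\lceil2\log_2R\rceil$. A \emph{cylinder of depth $k$} is the set of all words with a given prefix $\omega[k]$. It is a singleton if $k\ge n$.

We maintain the following property. After round $i$, the words that have not been discarded are partitioned into cylinders, and all words in one cylinder produce the same first $i$ answers. For a word in such a cylinder of depth $k$, set $u_i=\max\{\rho-t_k,0\}$. Initially there is one cylinder, of depth $0$, and $u_0=R+2$.

Consider a cylinder of depth $k$ before round $i$. All its words lead to the same query $(\lambda_i,G_i)$. Fix a center $p$ of $G_i$ and put $j=k+m$.

If $j>n$, split the cylinder into singletons and assign them depth $j$. In this case $t_j>2R$, so $u_{i-1}\le2+m\ell\le c\log R$. The required inequality holds because $\psi_i(u)\le u$ for $u\ge0$.

If $j\le n$, Lemma~\ref{tree}(ii) shows that the words with $\tau_\omega(p)\ge t_{j+1}$ lie in at most one subcylinder of depth $j$. Discard this subcylinder, which is a fraction $2^{-m}\le R^{-2}$ of the cylinder. Every remaining word satisfies
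\begin{equation}\label{guess}
\rho-\tau_\omega(p)>u_{i-1}-(m+1)\ell .
\end{equation}
By \eqref{foc}, Lemma~\ref{progress} applies, with $\mu=\theta\lambda_i$, to every $y\in\ep(\lambda_iF_\omega+G_i,C)$. Solving its inequality for $\rho-\tau_\omega(y)$ and using \eqref{guess}, we obtain
\[
\rho-\tau_\omega(y)\ge U:=\psi_i(u_{i-1})-c\log R .
\]
The constant does not depend on $\lambda_i$; for $\alpha=1$, this is because $\mu/(1+\mu)\le1$.

Let $k'$ be the least integer $k'\ge j$ with $\rho-t_{k'}\le U-D-4\ell$. Split the remaining words into cylinders of depth $k'$. Suppose that $\omega$ and $\omega'$ lie in one of these cylinders and that $y$ belongs to the answer for $\omega$. By Lemma~\ref{glue}(iii), $f_\omega=f_{\omega'}$ near $y$. By \eqref{foc}, $y$ belongs to the answer for $\omega'$. By symmetry the two answers coincide, so the property is maintained. Moreover,
\[
u_i\ge\rho-t_{k'}\ge\min\{u_{i-1}-m\ell,\;U-D-5\ell\}\ge\psi_i(u_{i-1})-c\log R .
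\]

After round $N$, apply the discarding step once more, with $p=\hat x$. If $j>n$, then $u_N\le c\log R$ and the last inequality of the lemma is trivial. Otherwise it follows from \eqref{guess} and $s_\omega\ge\rho-\tau_\omega$.

Depths increase in every round, and words are discarded only when $j\le n$. Thus words are discarded only during the first $n$ steps. The total discarded fraction is at most $nR^{-2}\le1/R$.
\end{proof}

\begin{theorem}\label{main}
For each $\kappa\ge1$, there are $c,R_0>0$ with the following property. Let $\M$ be an Hadamard manifold of dimension at least two with curvature in $[-\kappa^2,-1]$. Let $C$ be a closed ball of radius $R\ge R_0$, and let $\beta>0$.

Then there is a finite family of continuous $\beta$-strongly monotone bifunctions on $C$, all satisfying $(A1)$--$(A4)$, for which the following holds. If a deterministic or randomized regularization method with $N$ queries is run on a uniformly chosen member, then, with probability at least $1-1/R$,
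\begin{equation}\label{lb}
d(\hat x,x^*)\ge R\prod_{i=1}^N\frac1{1+\beta\lambda_i}-c\min\Big\{N,\,1+\frac1{\beta\lambda}\Big\}\log R .
\end{equation}
Here $x^*$ is the equilibrium point, $\lambda_1,\dots,\lambda_N$ are the parameters used in the run, and $\lambda=\min_i\lambda_i$.
\end{theorem}

\begin{proof}
Take the family of Proposition~\ref{bif}. It does not depend on the method, so we may condition on the method's randomness and assume that it is deterministic. Apply Lemma~\ref{info} with $\alpha=1$ and $\theta=\beta$. Iterating its recursion gives
\[
u_N\ge R\prod_{i=1}^N\frac1{1+\beta\lambda_i}-c\log R\,\sum_{j=1}^N\ \prod_{i=j+1}^N\frac1{1+\beta\lambda_i}.
\]
The sum lies between $1$ and $\min\{N,1+1/(\beta\lambda)\}$. Since $d(\hat x,x_\omega^*)\ge d(\hat x,a_\omega)-c\ge u_N-c\log R$, inequality \eqref{lb} follows.
\end{proof}

\begin{remark}
The bifunctions $\beta(f_\omega(y)-f_\omega(x))$ have the same derivatives as the $F_\omega$, so they produce the same answers and have the same solutions. Hence \eqref{lb} also holds for the minimization of $\beta$-strongly convex functions on $C$.
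\end{remark}

\begin{theorem}\label{convex}
Let $\M$, $C$ and $R$ be as in Theorem~\ref{main}, and let $T>0$. There is a finite family of continuous, convex and subdifferentiable functions on $C$ with the following property.

Let $f$ be a uniformly chosen member. Run on $F(x,y)=f(y)-f(x)$ any deterministic or randomized regularization method with $N$ queries that always satisfies $\sum_i\lambda_i\le T$. Then, with probability at least $1-1/R$,
\[
f(\hat x)-\min_Cf\ge\frac{R^2}{4T}\Big(1-\frac{cN\log R}{R}\Big),
\]
where $c$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Take $\alpha=0$, $\theta=1/(2T)$ and $f=\theta f_\omega$. These functions are subdifferentiable by Lemma~\ref{glue}(ii). As before, we may assume that the method is deterministic. Since $\sum_i\theta\lambda_i\le1/2$, Lemma~\ref{info} gives
\[
s_\omega(\hat x)\ge R/2-cN\log R
\]
with the stated probability. By Lemmas~\ref{glue}(i) and~\ref{tree}(iii), $f_\omega(\hat x)\ge Rs_\omega(\hat x)-1$ and $\min_Cf_\omega\le cR$. Subtracting and multiplying by $\theta$ proves the assertion.
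\end{proof}

Finally, we determine the minimax constants. Fix an Hadamard manifold $\M$ and positive numbers $\beta,\lambda_1,\dots,\lambda_N$. Consider randomized regularization methods that use these parameters.

Let $\mathcal Q$ be the infimum of the numbers $K$ with the following property. For every closed convex $C\subset\M$ and every $x_0\in C$, some such method guarantees
\[
\mathbb E\,d(\hat x,x^*)\le K\,d(x_0,x^*)
\]
for all $\beta$-strongly pseudomonotone bifunctions satisfying $(A1)$--$(A4)$. Define $\mathcal V$ in the same way, using the guarantee $\mathbb E f(\hat x)-f(x^*)\le K\,d^2(x_0,x^*)$. It is required for all bifunctions $f(y)-f(x)$ satisfying $(A1)$--$(A4)$ and all minimizers $x^*$.

\begin{corollary}\label{exact}
Suppose that the Hadamard manifold $\M$ contains a complete, connected, totally geodesic submanifold of dimension at least two whose curvature lies between two negative constants. Then
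\[
\mathcal Q=\prod_{i=1}^N\frac1{1+\beta\lambda_i},\qquad \mathcal V=\frac1{4\sum_{i=1}^N\lambda_i},
\]
and Algorithm~\ref{alg} attains both values.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{upper}. Multiplying $d^2$, $F$ and all regularizers by one positive constant changes neither the parameters nor $\mathcal Q$ and $\mathcal V$. We may therefore assume that the submanifold, which is itself an Hadamard manifold, has curvature in $[-\kappa^2,-1]$.

Let $C$ be a ball of radius $R$ in the submanifold, with center $x_0$. Then $C$ is convex in $\M$ and $d(x_0,x^*)\le R$. Take expectations in Theorems~\ref{main} and~\ref{convex}, with $T=\sum_i\lambda_i$. Divide by $R$ and $R^2$, respectively, and let $R\to\infty$.
\end{proof}

\begin{example}
The corollary applies to hyperbolic spaces of dimension at least two. It also applies to the positive definite matrices of size at least two with the affine-invariant metric. Indeed, the matrices $\operatorname{diag}(A,1,\dots,1)$, where $A$ is a positive definite $2\times2$ matrix of determinant one, form a totally geodesic plane of constant negative curvature. By Example~\ref{exreg}, the methods may use resolvents based at any point of the ambient manifold. In contrast, Remark~\ref{flat} gives $\mathcal Q\le\prod_i(1+2\beta\lambda_i)^{-1}$ on a flat manifold.
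\end{example}

\section{Conclusion}

The linear rate of \cite{SGR} improves to $(1+\beta\lambda)^{-1}$ on every Hadamard manifold. In pinched negative curvature and dimension at least two, no regularization method in the sense of Definition~\ref{method} has a better guarantee that is uniform in the initial distance. This covers other regularization terms, over-relaxation, inertia, anchoring and randomization. The same holds for the bound $d^2(x_0,x^*)/(4\sum_i\lambda_i)$ in convex minimization.

The lower bounds concern large balls, and Remark~\ref{flat} shows that some such restriction is necessary. They do not cover methods with further access to $F$, for instance through the functions $F(x,\cdot)$ at freely chosen points $x$. We do not know whether the factor $\log R$ in \eqref{lb} or the lower curvature bound can be removed.

\begin{thebibliography}{99}

\bibitem{BentoB} G.C. Bento, J.X. Cruz Neto, I.D.L. Melo, Combinatorial convexity in Hadamard manifolds: existence for equilibrium problems. J. Optim. Theory Appl. 195 (2022).

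\bibitem{BentoD} G.C. Bento, J.X. Cruz Neto, P.A. Soares Jr., A. Soubeyran, A new regularization of equilibrium problems on Hadamard manifolds: applications to theories of desires. Ann. Oper. Res. 316 (2022).

\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994).

\bibitem{BH} M.R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature. Springer, 1999.

\bibitem{Colao} V. Colao, G. L\'opez, G. Marino, V. Mart\'in-M\'arquez, Equilibrium problems in Hadamard manifolds. J. Math. Anal. Appl. 388 (2012).

\bibitem{C26} C. Criscitiello, Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026).

\bibitem{CB22} C. Criscitiello, N. Boumal, Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. COLT (2022).

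\bibitem{CB23} C. Criscitiello, N. Boumal, Curvature and complexity: better lower bounds for geodesically convex optimization. COLT (2023).

\bibitem{Guler} O. G\"uler, New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).

\bibitem{HM} L. Hamilton, A. Moitra, A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS (2021).

\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators. Math. Program. 190 (2021).

\bibitem{MP} D. Mart\'inez-Rubio, S. Pokutta, Accelerated Riemannian optimization: handling constraints with a prox to bound geometric penalties. COLT (2023).

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

\bibitem{PR} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. ICML (2022).

\bibitem{Rich} R. Richberg, Stetige streng pseudokonvexe Funktionen. Math. Ann. 175 (1968).

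\bibitem{Rock} R.T. Rockafellar, Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14 (1976).

\bibitem{Sakai} T. Sakai, Riemannian Geometry. American Mathematical Society, 1996.

\bibitem{SGR} S. Sharma, P. Gautam, S. Reich, Regularized extragradient methods for solving equilibrium problems on Hadamard manifolds. arXiv:2506.22391 (2025).

\bibitem{THG} A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27 (2017).

\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin, Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184 (2026).

\end{thebibliography}

\end{document}
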